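\documentclass{svproc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\mainmatter
\title{Limitations of paired-layer and weight-only Lipschitz constants at unlimited width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Paired-layer and weight-only Lipschitz constants}
\institute{}
\maketitle

\begin{abstract}
Most global Lipschitz bounds for ReLU networks are computed from the weight matrices alone. We determine how much robustness such bounds give up in high dimension, with no limit on width or computation. Consider well separated data in $[0,1]^d$ and any depth between $C\log d$ and $d^{o(1)}$. In the worst case, the best $\ell_\infty$ radius that deep paired-layer networks can certify falls short of the optimum by a factor $d^{1+o(1)}$. For the best possible bound that ignores the biases, the factor is $d^{1/2+o(1)}$, and in $\ell_p$ it is $d^{\max(1/2,1/p)+o(1)}$. No such bound comes within a constant of the optimum until the depth reaches $\sqrt d$, up to logarithms. Paired-layer networks certify the optimal radius exactly on any $2^d$ points at depth $O(d)$, and may need depth $\Omega(d/\log^2 d)$ to do so.
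\keywords{adversarial examples, Lipschitz constant, depth lower bounds}
\end{abstract}

\section{Introduction}

A small change to the input of a neural network can change its prediction~\cite{Szegedy}. A Lipschitz bound protects against this: if the score is $k$-Lipschitz, a margin of $kr$ rules out every attack smaller than $r$. The guarantee is useful only when some network has both a large margin on the data and a small \emph{computed} bound.

Huster, Chiang and Chadha~\cite{Huster} observed that this is a question about representation. They proved that the \emph{atomic} bound, a product of $\ell_\infty$ operator norms, is arbitrarily loose on oscillating functions. They showed that the \emph{paired-layer} bound of~\cite{Raghunathan}, which maximizes over the activation patterns of a hidden layer, is strictly stronger, and they noted that it extends to deep networks. Their long term goal was a family of networks with tight bounds.

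Such families are now known for particular layerwise norms \cite{Anil,Cohen,Goujon,Murari,Zhang}. Two questions remain. How much does a deep network gain from a bound that accounts for the interaction between layers? Could a sufficiently good bound let a wide ReLU network of moderate depth certify the optimal radius?

We answer the first question for the paired-layer bound, and the second for every bound computed from the weights. On random data the atomic bound loses a factor exponential in the dimension $d$. We show that pairing layers reduces the worst-case loss to about $d$, that using all the weights jointly reduces it to about $\sqrt d$, and that neither exponent can be improved at subpolynomial depth. The lower bounds allow arbitrary width and certificates that are intractable to compute.

Section~\ref{sec:bounds} sets up the problem and summarizes the results. Section~\ref{sec:paired} constructs deep paired-layer networks, and Section~\ref{sec:plim} proves their limitations. Section~\ref{sec:weight} treats all weight-only bounds. Section~\ref{sec:concl} concludes with what remains open.

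\section{Lipschitz Bounds and Separated Data}\label{sec:bounds}

Write $\sigma$ for the ReLU and $l_{W,b}(x)=Wx+b$. A \emph{network of depth $L$} is a scalar-valued map
\[
f=l_{W_{L+1},b_{L+1}}\circ\sigma\circ l_{W_L,b_L}\circ\dots\circ\sigma\circ l_{W_1,b_1}.
\]
Its widths are finite and otherwise unrestricted. Logarithms are natural unless marked. The constants in $C$, $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{definition}
A finite dataset in $[0,1]^d\times\{-1,1\}$ is \emph{$c$-separated in $\ell_p$} if points with opposite labels are at $\ell_p$ distance at least $c$. A Lipschitz bound $k>0$ for $f$ \emph{certifies radius $r$} at $(x,y)$ if $yf(x)\ge kr$.
\end{definition}

With a suitable function and its true Lipschitz constant, one can certify radius $c/2$ on any $c$-separated dataset~\cite[Proposition 1]{Huster}. This is our benchmark.

\begin{definition}
A Lipschitz bound is \emph{weight-only} if it is a function of $W_1,\dots,W_{L+1}$ and is valid for all biases. The \emph{pattern bound} of a network is
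\[
K_p=\max_{S_1,\dots,S_L}\ \max_{\|u\|_p\le1}\ |W_{L+1}S_LW_L\cdots S_1W_1u|,
\]
where each $S_l$ ranges over diagonal matrices with entries in $[0,1]$.
\end{definition}

Products of norms, the semidefinite bounds of~\cite{Fazlyab,Raghunathan} and the global bounds of~\cite{Combettes,Latorre} are all weight-only. The pattern bound itself appears in~\cite{Combettes,Latorre,Virmaux}.

\begin{proposition}\label{prop:best}
$K_p$ is the smallest weight-only bound for $\ell_p$.
\end{proposition}
\begin{proof}
It is valid because $\sigma(z)-\sigma(z')=S(z-z')$ for some admissible $S$. By convexity in each entry, the maximum is attained at matrices with entries in $\{0,1\}$. Choosing the biases one layer at a time makes these matrices the activation pattern on a neighborhood of the center of the cube. For those biases the true Lipschitz constant is $K_p$. \qed
\end{proof}

Our two main lower bounds use the same dataset.

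\begin{definition}\label{def:data}
Let $\Gamma=\{(j-\frac12)/d: j=1,\dots,d\}^d$. The dataset $\cD_d$ consists of $m=\lceil e^{d/30}\rceil$ independent uniform points $x_i\in\Gamma$ with independent uniform labels $y_i$.
\end{definition}

With probability $1-o(1)$ it is $(d^{1/p}/10)$-separated in every $\ell_p$ (Lemma~\ref{lem:labels}). Table~\ref{tab} summarizes the situation in $\ell_\infty$. Its first row comes from the standard layer-by-layer Rademacher argument~\cite{Bartlett}, which limits the radius on $\cD_d$ to $2^{O(L)}\sqrt{\log d/m}$.

\begin{table}
\caption{Best $\ell_\infty$ radius that can be certified on every $\frac1{10}$-separated dataset, at unlimited width and depth $C\log d\le L\le d^{o(1)}$.}\label{tab}
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Bound & Radius & Source\\
\hline
Atomic, with $\ell_\infty$ operator norms & $e^{-\Omega(d)}$ & standard\\
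Paired-layer & $d^{-1+o(1)}$ & Theorems~\ref{thm:pup} and~\ref{thm:plow}\\
Best weight-only & $d^{-1/2+o(1)}$ & Theorems~\ref{thm:wup} and~\ref{thm:wlow}\\
\hline
Benchmark (any function, true constant) & $1/20$ & \cite{Huster}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Deep Paired-layer Lipschitz Constants}\label{sec:paired}

\begin{definition}
A \emph{block} is a map $B(z)=U\sigma(Vz+b)+b'$. Its bound is $\beta(B)=\max_S\|USV\|_\infty$, where $S$ is diagonal with entries in $[0,1]$. A \emph{stack of depth $L$} is a scalar-valued composition $B_L\circ\dots\circ B_1$. Its \emph{paired-layer bound} is $\prod_l\beta(B_l)$.
\end{definition}

Stacks of depth one and bound at most $k$ form the class $\mathcal M_k$ of~\cite{Huster}. Multiplying adjacent matrices turns a stack into a network of the same depth, whose $K_\infty$ is at most the paired-layer bound. When we say that a stack certifies a radius, we mean in $\ell_\infty$ and with its paired-layer bound.

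Using $|t|=\sigma(t)+\sigma(-t)$ and $t=\sigma(t)-\sigma(-t)$, the function
$\langle v_0,z\rangle+b+\sum_i a_i|\langle v_i,z\rangle|$ is a block with
\begin{equation}\label{eq:gate}
\beta=\max_{\|u\|_\infty\le1}\Big(|\langle v_0,u\rangle|+\sum_i|a_i|\,|\langle v_i,u\rangle|\Big).
\end{equation}
Blocks placed side by side have the largest of their bounds. In particular, affine maps with $\|W\|_\infty\le1$ have $\beta\le1$. Since $|a+b|+|a-b|=2\max(|a|,|b|)$, so do $\max(a,b)$, $\min(a,b)$ and
\[
a\odot b=\tfrac12\big(|a+b|-|a-b|\big)=\operatorname{sign}(ab)\min(|a|,|b|).
\]
The max--min construction of~\cite{Anil} therefore carries over to stacks.

\begin{proposition}\label{prop:exact}
On a dataset of $m$ points that is $c$-separated in $\ell_\infty$, some stack of depth $\log_2(md)+O(1)$ certifies radius $c/2$ at every point.
\end{proposition}
\begin{proof}
Compute $\frac c2-\min_{i:y_i=1}\|x-x_i\|_\infty$ by binary trees of maxima and minima. \qed
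\end{proof}

On $\cD_d$ this depth is linear in $d$. A block can also exploit cancellation among many units, which gives a useful certificate at much smaller depth.

\begin{theorem}\label{thm:pup}
Let $0<c\le1$ and let $n\ge1$ be an integer. On every dataset that is $c$-separated in $\ell_\infty$, some stack of depth $n+O(\log(2d/c))$ certifies radius $\frac c{16}\min(1,n/d)$ at every point.
\end{theorem}
\begin{proof}
The stack assigns orthogonal codewords to the cells of a grid, and one block then tests membership in an arbitrary set of cells. Appendix~\ref{app:pup} gives the details.
\end{proof}

The number of points plays no role. On binary inputs the same construction certifies radius $1/4$, half the optimum, at depth $\log_2d+O(1)$. For comparison, MaxMin networks with atomic bounds need depth $\Omega(d)$ to represent all Boolean functions~\cite{Zhang}, and they too obey the first row of Table~\ref{tab}.

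\section{Limitations of Deep Paired-layer Lipschitz Constants}\label{sec:plim}

Theorem~\ref{thm:pup} shows that stacks can memorize exponentially many labels with inverse polynomial margin, so the usual Rademacher estimate fails for them. Bounds that count parameters, such as~\cite{Bubeck}, say nothing at unlimited width. We instead compare each network with a copy that is smoothed after every layer.

\subsection{Smoothed Networks}

Fix $1\le L\le\sqrt d$, let $d$ be large, and set
\begin{equation}\label{eq:params}
D=\Big\lfloor\frac d{2000\log d}\Big\rfloor,\qquad q=2L\log^2d,\qquad t=\frac qD,\qquad \eta=2dL\,4^Le^{-q}.
\end{equation}
Let $\cV$ be the span of the functions on $\Gamma$ that depend on at most $D$ coordinates. Its dimension is far below $m$, so it cannot fit the labels of $\cD_d$.

We use two continuous-time Markov chains on $\Gamma$, each with independent coordinates. In the \emph{resampling} chain, each coordinate is redrawn uniformly at rate one. In the \emph{walk}, each coordinate jumps to each adjacent grid value at rate $d^2/4$. Let $T$ be the time-$t$ transition operator of either chain. For a function $u$ on $\Gamma$, put
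\[
\|u\|_\Gamma^2=\E_{x\in\Gamma}\,u(x)^2,\qquad
\|u\|_{X,j}^2=\frac1m\sum_{i=1}^m T^j(u^2)(x_i),\qquad \|u\|_X=\|u\|_{X,0}.
\]

\begin{definition}
The \emph{smoothing} of a network $f$ of depth $n$ is $\tilde f=W_{n+1}\tilde F_n+b_{n+1}$, where $\tilde F_0(x)=x$ and $\tilde F_l=T\sigma(W_l\tilde F_{l-1}+b_l)$. Here $T$ acts on each unit separately.
\end{definition}

\begin{lemma}\label{lem:smooth}
With probability $1-o(1)$ over $\cD_d$, the following holds for both chains, all $L\le\sqrt d$ and all $p\in[1,\infty]$. For every network $f$ of depth $n\le L$ with $K_p\le1$, there is a $g\in\cV$ with
\[
\|\tilde f-g\|_\Gamma\le\eta\qquad\text{and}\qquad\|\tilde f-g\|_{X,j}\le\eta\quad(0\le j\le L-n).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

It is classical that noise makes a function nearly low-degree on average over $\Gamma$~\cite{ODonnell}. The point of Lemma~\ref{lem:smooth} is that this also holds on the data, even though the network may be chosen after seeing them. Smoothing only the output would not achieve this for a general Lipschitz function.

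\subsection{Limits on the Certified Radius}

It remains to bound how far smoothing moves a stack. Every quantity passed between blocks is a \emph{scalar} Lipschitz function. Resampling a fraction $t$ of the coordinates moves a point a constant $\ell_\infty$ distance, but its average effect on such a function is only about $t$, outside an exponentially small set.

\begin{lemma}\label{lem:scalar}
Let $P_t$ be the time-$t$ operator that redraws each coordinate uniformly from $[0,1]$ at rate one. Let $u:[0,1]^d\to\mathbb R$ be $1$-Lipschitz for $\ell_\infty$. For $0<t\le\frac12$, $Q\ge1$ and $J=\lceil\log_2(1/t)\rceil$,
\[
\E\big(|u-P_tu|-6(J+1)^2Qt\big)_+\le6\,t^{-J}e^{-Q},
\]
where the expectation is over the uniform distribution on the cube.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

The starting point is that $\ell_\infty$-Lipschitz functions have bounded total influence, as in Austin's junta theorem~\cite{Austin}. We need the exponential tail because each later block can enlarge an exceptional set by a constant factor.

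\begin{theorem}\label{thm:plow}
With probability $1-o(1)$ over $\cD_d$, the following holds for every $L$. No stack of depth $L$, of any width, certifies radius
\[
C\,\frac{L^3\log^7d}{d}
\]
at more than $52\%$ of the points.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:plow}.
\end{proof}

At that radius a stack does hardly better on its own training set than a constant classifier. The theorem matches Theorem~\ref{thm:pup} up to a factor $O(L^2\log^7d)$. If we insist on the benchmark radius exactly, we can also determine the depth up to logarithms.

\begin{theorem}\label{thm:exact}
For infinitely many $d$ there is a dataset of $2^d$ points, $1$-separated in $\ell_\infty$, such that every stack certifying radius $1/2$ at all of them has depth $\Omega(d/\log^2d)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

By Proposition~\ref{prop:exact}, depth $d+O(\log d)$ suffices.

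\section{Weight-only Lipschitz Constants and Their Limitations}\label{sec:weight}

A stack measures its signal in $\ell_\infty$ after every block, which forbids cancellation across blocks. We now remove this restriction. By Proposition~\ref{prop:best}, it is enough to study $K_p$. Throughout this section $p\in[1,\infty]$ and $\alpha=\max(1/2,1/p)$.

\subsection{Benefits of Using All the Weights}

\begin{theorem}\label{thm:wup}
Let $0<c\le1$. On every dataset that is $cd^{1/p}$-separated in $\ell_p$, there is a network of depth $O(\log(2d/c))$ whose pattern bound certifies radius $\frac1{18}cd^{1/p}d^{-\alpha}$ at every point.
\end{theorem}
\begin{proof}
The network uses Fourier features, as in~\cite{Rahimi}, for a kernel that vanishes across the two classes. See Appendix~\ref{app:wup}.
\end{proof}

In $\ell_\infty$ this beats every stack of comparable depth on $\cD_d$ by a factor $d^{1/2-o(1)}$.

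\subsection{Limitations of Every Weight-only Bound}

\begin{theorem}\label{thm:wlow}
With probability $1-o(1)$ over $\cD_d$, the following holds for every $L$ and $p$. For any network of depth $L$ and any width, no weight-only bound certifies $\ell_p$ radius
\[
C\,d^{1/p}\Big(\frac{L^2\log^4d}{d}\Big)^{\alpha}
\]
at more than $52\%$ of the points.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wlow}.
\end{proof}

The benchmark radius on $\cD_d$ is at least $d^{1/p}/20$. Coming within a constant of it therefore takes depth $\Omega(\sqrt d/\log^2d)$, in every $\ell_p$. A superlinear depth bound would be false in $\ell_\infty$, by Proposition~\ref{prop:exact}.

The theorem leaves no room for a better relaxation. Any hierarchy of polynomial or semidefinite programs that sees only the weights is covered, at every level. In $\ell_\infty$, the ceiling of about $d^{-1/2}$ has the same order as the one known for randomized smoothing~\cite{Blum,Yang}. Bounds that read the biases, such as that of~\cite{Shi}, are outside the statement. So are the shallow universal networks of~\cite{Cohen,Zhang}, in which one layer can take a maximum of arbitrarily many inputs.

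\section{Conclusions}\label{sec:concl}

The gain from pairing layers that was observed in~\cite{Huster} becomes exponential in high dimension. It still leaves a factor of about $d$, and the best conceivable use of the weights leaves a factor of about $\sqrt d$. Width and computation remove neither factor. A ReLU network that closes the gap must have depth polynomial in $d$, or a certificate that uses its biases.

We have determined the exponents of $d$, but not those of $L$. For $\frac1{10}$-separated data in $\ell_\infty$, the depth needed to come within a constant of the benchmark lies between $\sqrt d/\log^2d$ and $d$, up to constants. Our results are also asymptotic and worst-case: the hard datasets are exponentially large, and the constructions are very wide. Finding the right power of $L$, and learning whether natural data meet the same barrier, are the next steps.

\appendix
\section{Proofs}

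\subsection{Proof of Theorem~\ref{thm:pup}}\label{app:pup}

We first record a one-dimensional fact. Let $h$ be $1$-Lipschitz on an interval, with $M$ linear pieces. If $h$ equals the affine function $\lambda$ on $[a,b]$, then
\[
\min\big(\lambda(s),\ h(a)+s-a,\ h(b)+b-s\big)
\]
equals $h(s)$ on $[a,b]$ and is at most $h(s)$ elsewhere. Taking the maximum over pieces gives a stack for $h$ with bound at most $1$ and depth $\log_2M+O(1)$. Here and below, shorter branches are padded with identity blocks.

\paragraph{Codewords.} Fix $\omega\in[0,c)^d$. The points $\omega_i+c\mathbb Z$ cut the $i$th axis into open intervals, of which $O(1/c)$ meet $[0,1]$. Let $\varepsilon$ range over all assignments of a sign $\varepsilon_{i,I}$ to each such interval $I$ on each axis. The continuous function equal to $\varepsilon_{i,I}\operatorname{dist}(x_i,\omega_i+c\mathbb Z)$ for $x_i\in I$ is $1$-Lipschitz and has $O(1/c)$ pieces. Combine these $d$ functions by a binary tree of $\odot$ gates. For $x$ in the cell $R=I_1\times\dots\times I_d$, the result is
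\[
z_\varepsilon(x)=\chi_R(\varepsilon)\,\psi_\omega(x),\qquad
\chi_R(\varepsilon)=\prod_i\varepsilon_{i,I_i},\qquad
\psi_\omega(x)=\min_i\operatorname{dist}(x_i,\omega_i+c\mathbb Z).
\]
On cell boundaries it is zero. We compute all $z_\varepsilon$ side by side, at depth $O(\log(2d/c))$ and with bound at most $1$.

\paragraph{Membership.} The functions $\chi_R$ are orthonormal. Write $\hat z(R)=\E_\varepsilon z_\varepsilon\chi_R(\varepsilon)$, and let $\mathcal R$ be the set of cells that contain a positive point. With independent uniform signs $\theta_R$, define the block
\[
B(z)=\E_\theta\Big|\sum_{R\in\mathcal R}\theta_R\,\hat z(R)\Big|.
\]
Cauchy--Schwarz and Bessel's inequality give $B(u)\le(\E_\varepsilon u_\varepsilon^2)^{1/2}\le\|u\|_\infty$. Hence $\beta(B)\le1$ by~\eqref{eq:gate}. At most one coefficient of $z(x)$ is nonzero, so $h_\omega(x)=B(z(x))$ equals $\psi_\omega(x)$ on the cells of $\mathcal R$ and zero elsewhere. Two points of one open cell are closer than $c$. Thus $h_\omega=\psi_\omega$ at positive points and $h_\omega=0$ at negative points. For binary data, taking $c=1$ and $\omega_i=\frac12$ shows that $h_\omega-\frac14$ already certifies radius $\frac14$.

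\paragraph{Random shifts.} As in the random binning of~\cite{Rahimi}, take $\omega$ uniform. Let $\tau=\frac c2(1-2^{-n/d})$. For each $x$,
\[
\Pr(\psi_\omega(x)\ge\tau)=(1-2\tau/c)^d=2^{-n}.
\]
The maximum of $2^n$ independent copies of $h_\omega$ costs $n$ more blocks. At each positive point its expectation is at least $(1-1/e)\tau>\tau/2$. The dataset is finite, so some finite average of such maxima is at least $\tau/2$ at every positive point. It vanishes at every negative point. Subtracting $\tau/4$ certifies radius $\tau/4\ge\frac c{16}\min(1,n/d)$. \qed

\subsection{Three Auxiliary Lemmas}

Let $N=d^{2D}$, let $\Pi$ be the orthogonal projection onto $\cV$, and let $\sd$ denote standard deviation on $\Gamma$. For large $d$ and all $L\le\sqrt d$, the choices~\eqref{eq:params} give
\begin{equation}\label{eq:sizes}
\dim\cV\le N,\quad m\ge N^{30},\quad N\ge e^q,\quad \tfrac1d\le t\le\tfrac12,\quad 7\cdot4^L\eta\le d^{-2}.
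\end{equation}
Cyclic shifts of the coordinate values preserve $\cV$ and act transitively on $\Gamma$. The kernel of $\Pi$ therefore has constant diagonal $\dim\cV$, and
\begin{equation}\label{eq:sup}
\|\Pi u\|_{\sup}\le\sqrt N\,\|u\|_\Gamma .
\end{equation}
Both chains are symmetric. In one coordinate, resampling has spectral gap $1$ and the walk has gap $\frac{d^2}2(1-\cos\frac\pi d)\ge1$. Expanding in products of eigenfunctions gives
\begin{equation}\label{eq:tail}
\|(I-\Pi)Tu\|_\Gamma\le e^{-tD}\sd(u)=e^{-q}\sd(u).
\end{equation}
Jensen's inequality gives $\|Tu\|_\Gamma\le\|u\|_\Gamma$ and $\|Tu\|_{X,j}\le\|u\|_{X,j+1}$.

\begin{lemma}\label{lem:labels}
With probability $1-o(1)$, the dataset $\cD_d$ is $(d^{1/p}/10)$-separated in every $\ell_p$, each label occurs at most $0.51m$ times, and the following holds. If $g\in\cV$, $\delta\ge0$ and $\|(|f-g|-\delta)_+\|_X\le d^{-2}$, then $y_if(x_i)\ge\delta+1/d$ for at most $0.52m$ indices.
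\end{lemma}
\begin{proof}
Two independent grid coordinates differ by at least $0.3$ on average. By Hoeffding's inequality, two points are within $\ell_1$ distance $d/10$ with probability at most $e^{-0.08d}=o(m^{-2})$. H\"older's inequality extends the separation to every $p$.

By Sauer's lemma, the sets $\{g>0\}$ with $g\in\cV$ induce at most $(m+1)^N$ subsets of the sample. Hoeffding's inequality and a union bound then show that no $g\in\cV$ has $y_ig(x_i)>0$ for more than $0.51m$ indices. This includes constant $g$. Finally, if $y_if(x_i)\ge\delta+1/d$ and $y_ig(x_i)\le0$, then $|f-g|(x_i)-\delta\ge1/d$. By Markov's inequality this happens for at most $m/d^2$ indices. \qed
\end{proof}

A radius larger than the diameter of the cube can be certified only on points of one label. Theorems~\ref{thm:plow} and~\ref{thm:wlow} therefore hold for $L>\sqrt d$, and we assume $L\le\sqrt d$ in their proofs.

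Call $\pm4(\sigma(g)-\E\sigma(g))$ an \emph{atom} if $g\in\cV$ and $\sd(g)\le1$. Let $\cH$ be the convex hull of the atoms. By homogeneity, $\cH$ contains $\sum_i\pm(\sigma(g_i)-\E\sigma(g_i))$ whenever $g_i\in\cV$ and $\sum_i\sd(g_i)\le4$.

\begin{lemma}\label{lem:typical}
Let $\Psi$ be a fixed map on functions on $\Gamma$, with $\Psi(0)=0$, that is $N$-Lipschitz in the supremum norm. With probability at least $1-e^{-N}$, every $h\in\cH$ satisfies $\|\Psi(h)\|_X\le\|\Psi(h)\|_\Gamma+1/N$.
\end{lemma}
\begin{proof}
Write $g=g_0+b$ with $g_0$ centered, so that $|g_0|\le\sqrt N$ by~\eqref{eq:sup}. Clipping $b$ to $[-\sqrt N,\sqrt N]$ does not change the atom. Hence atoms are bounded by $8\sqrt N$, and a volume argument in $\cV$ gives them an $N^{-3}/2$-net of size $e^{O(N\log N)}$ in the supremum norm.

We now use Maurey's sampling argument. Given $h\in\cH$, average $N^8$ independent atoms with mean $h$. At a fixed point of $\Gamma$, the error exceeds $N^{-3}/2$ with probability at most $2e^{-N/512}<1/|\Gamma|$. So $\cH$ has an $N^{-3}$-net of size at most $e^{N^{10}}$.

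For $h$ in this net, $\Psi(h)^2\le N^4$. Its sample mean exceeds its true mean by $N^{-4}$ with probability at most $e^{-2mN^{-16}}\le e^{-2N^{14}}$. Take a union bound and square roots, then pass from the net to $\cH$. The total error is at most $3N^{-2}\le1/N$. \qed
\end{proof}

A seminorm $\rho$ on $\mathbb R^n$ is \emph{absolute} if $\rho(v)\le\rho(v')$ whenever $|v|\le|v'|$ coordinatewise. Given a Hilbert seminorm $\|\cdot\|$ and a vector of functions $u=(u_j)$, write $[u]=(\|u_j\|)_j$. Grothendieck's inequality~\cite{Pisier} states that for every real matrix $A$,
\[
\sum_i\Big\|\sum_jA_{ij}u_j\Big\|\le K_G\,\max_{\|s\|_\infty\le1}\|As\|_1\ \max_j\|u_j\|,\qquad K_G<2 .
\]
It was applied to two-layer Lipschitz bounds in~\cite{Wang}. We need the following form, which is due to Krivine (see~\cite{Pisier}).

\begin{lemma}\label{lem:krivine}
Let $\rho,\rho'$ be absolute seminorms with $\rho'(Wv)\le2\rho(v)$ for all $v$. Then $\rho'([Wu])\le4\rho([u])$ for every Hilbert seminorm and every $u$.
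\end{lemma}
\begin{proof}
By Hahn--Banach and absoluteness, there is a $\lambda\ge0$ with $\langle\lambda,[Wu]\rangle=\rho'([Wu])$ and $\langle\lambda,|v|\rangle\le\rho'(v)$ for all $v$. The matrix $A=\operatorname{diag}(\lambda)W\operatorname{diag}([u])$ satisfies $\|As\|_1\le2\rho([u])$ for $\|s\|_\infty\le1$. Apply Grothendieck's inequality to $A$ and the normalized $u_j$, omitting those of seminorm zero. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Apply Lemma~\ref{lem:typical} to the maps
\[
\Psi(h)=\big(T^j[((I-\Pi)Th)^2]\big)^{1/2}
\]
for both chains and all $j\le L\le\sqrt d$. There are $O(d)$ of them, and each is $(1+\sqrt N)$-Lipschitz by~\eqref{eq:sup}. Note that $\sd(\sigma(g))\le\sd(g)$. With~\eqref{eq:sizes}, \eqref{eq:tail} and homogeneity, we obtain with probability $1-o(1)$ that
\begin{equation}\label{eq:unit}
\|(I-\Pi)T\sigma(g)\|_{X,j}\le2e^{-q}\sd(g)\qquad(g\in\cV,\ 0\le j\le L).
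\end{equation}

Now take any network of depth $n\le L$ with $K_p\le1$. Put $\rho_0=\|\cdot\|_p$ and, for $1\le l\le n$,
\[
\rho_l(v)=\max_{S_l,\dots,S_n}|W_{n+1}S_nW_n\cdots W_{l+1}S_lv| .
\]
For every diagonal $S$ with entries in $[0,1]$, these seminorms satisfy
\begin{equation}\label{eq:rho}
\rho_l(Sv)\le\rho_l(v),\qquad\rho_l(W_lv)\le\rho_{l-1}(v),\qquad|W_{n+1}v|\le\rho_n(v).
\end{equation}
The seminorm $\bar\rho_l(v)=\max_{|v'|\le|v|}\rho_l(v')$ is absolute. Each such $v'$ equals $Sv-S'v$ for two admissible matrices, so $\rho_l\le\bar\rho_l\le2\rho_l$. Lemma~\ref{lem:krivine} thus gives
\begin{equation}\label{eq:four}
\bar\rho_l([W_lu])\le4\bar\rho_{l-1}([u])
\end{equation}
for every Hilbert seminorm.

Define a projected network by $G_0(x)=x$ and
\[
Z_l=W_lG_{l-1}+b_l,\qquad G_l=\Pi T\sigma(Z_l),\qquad g=W_{n+1}G_n+b_{n+1}.
\]
All of these functions have coordinates in $\cV$. None of $\Pi$, $T$ and $\sigma$ increases standard deviation. Using~\eqref{eq:four} with the seminorm $\sd$, we get $\bar\rho_l(\sd(Z_l))\le4^ld$.

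Fix $j\le L-n$, and let $e_l=\bar\rho_l([\tilde F_l-G_l])$, where the brackets use $\|\cdot\|_{X,j+n-l}$. We have
\[
\tilde F_l-G_l=T\big(\sigma(W_l\tilde F_{l-1}+b_l)-\sigma(Z_l)\big)+(I-\Pi)T\sigma(Z_l).
\]
Bound the first term using Jensen's inequality, the fact that $\sigma$ is $1$-Lipschitz, and~\eqref{eq:four}. Bound the second using~\eqref{eq:unit}. This yields
\[
e_l\le4e_{l-1}+2e^{-q}4^ld,\qquad e_0=0,
\]
so $e_n\le2dn4^ne^{-q}\le\eta$. By~\eqref{eq:rho}, $\sum_i|(W_{n+1})_i|\,|v_i|\le\bar\rho_n(v)$ for all $v$. The triangle inequality now gives $\|\tilde f-g\|_{X,j}\le e_n$. The same argument for the same $g$, with~\eqref{eq:tail} in place of~\eqref{eq:unit}, bounds $\|\tilde f-g\|_\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Let $E_i$ average over the $i$th coordinate and let $\Lambda=\sum_i(I-E_i)$, so that $P_t=e^{-t\Lambda}$. The resolvent
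\[
R_s=(I+s\Lambda)^{-1}=\int_0^\infty e^{-r}P_{sr}\,dr
\]
is a self-adjoint Markov operator. It does not increase Lipschitz constants, since two points can be resampled with the same randomness. For Lipschitz $v$ we have $\E|v-E_iv|\le\E|\partial_iv|$. As $I-R_s=sR_s\Lambda$, it follows that
\begin{equation}\label{eq:infl}
\E|(I-R_s)v|\le s\,\E\|\nabla v\|_1 .
\end{equation}
Recall that $\|\nabla v\|_1$ is almost everywhere at most the $\ell_\infty$ Lipschitz constant of $v$.

\paragraph{One scale.} Put $\phi_s=(I-R_s)u$. Then $|\phi_s|\le1$ and $\phi_s$ is $2$-Lipschitz. A direct computation on each eigenspace of $\Lambda$ shows that
\begin{equation}\label{eq:halve}
2\phi_s=\phi_{2s}+\psi,\qquad\text{where }\psi=(I-R_s)\phi_{2s}.
\end{equation}
Here $|\psi|\le2$ and $\psi$ is $4$-Lipschitz. Suppose that $\E(|\phi_{2s}|-a)_+\le\epsilon$ for some $a>0$. For $\theta>0$, let $v=(\psi-\theta)_+$ and $H(\theta)=\E v$. Since $|(I-R_s)v|\le2$, self-adjointness and~\eqref{eq:infl} give
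\[
\theta H(\theta)\le\E\,\psi v=\E\,\phi_{2s}(I-R_s)v\le4as\Pr(\psi>\theta)+2\epsilon .
\]
Almost everywhere, $H'(\theta)=-\Pr(\psi>\theta)$. Let $w=2\sqrt{asQ}$. On $[w,2w]$ we then have
\[
\Big(H-\frac{2\epsilon}w\Big)'\le-\frac w{4as}\Big(H-\frac{2\epsilon}w\Big).
\]
As $H(w)\le2$, this yields $H(2w)\le2\epsilon/w+2e^{-Q}$. The same holds for $-\psi$. By~\eqref{eq:halve},
\begin{equation}\label{eq:step}
\E\big(|\phi_s|-a/2-w\big)_+\le\Big(\frac12+\frac2w\Big)\epsilon+2e^{-Q}.
\end{equation}

\paragraph{Iteration.} For $0\le j\le J$, set
\[
s_j=2^{J-j}t,\qquad a_j=2(j+1)^2Qs_j,\qquad\epsilon_j=\E(|\phi_{s_j}|-a_j)_+ .
\]
Since $s_0\ge1$, we have $\epsilon_0=0$. For $j\ge1$, apply~\eqref{eq:step} with $s=s_j$ and $a=a_{j-1}=4j^2Qs_j$. Then $w=4jQs_j\ge4t$ and $a/2+w\le a_j$. Hence $\epsilon_j\le\epsilon_{j-1}/t+2e^{-Q}$, and so $\epsilon_J\le2t^{-J}e^{-Q}$.

Finally, write $u=\phi_t+R_tu$ and use $t\Lambda R_tu=\phi_t$ to obtain
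\[
u-P_tu=\phi_t-P_t\phi_t+\frac1t\int_0^tP_r\phi_t\,dr .
\]
Jensen's inequality gives $\E(|u-P_tu|-3a_J)_+\le3\epsilon_J$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:plow}}\label{app:plow}

Use the resampling chain. With $J=\lceil\log_2(1/t)\rceil$, put
\[
\gamma=18(J+1)^2qt+\frac1d=O\Big(\frac{L^2\log^7d}d\Big),\qquad\Psi(u)=(|u-Tu|-\gamma)_+ .
\]
We work on the event, of probability $1-o(1)$, that the conclusions of Lemmas~\ref{lem:smooth} and~\ref{lem:labels} hold, and that the conclusion of Lemma~\ref{lem:typical} holds for this $\Psi$ for each $L\le\sqrt d$.

Let $u$ be $1$-Lipschitz on $\Gamma$ for $\ell_\infty$, and extend it to the cube with the same constant. Rounding a uniform point $x$ of the cube gives a uniform point $\bar x$ of $\Gamma$, and $|u-Tu|(\bar x)\le|u-P_tu|(x)+1/d$. Lemma~\ref{lem:scalar} with $Q=3q$ gives $\E\Psi(u)\le6d^Je^{-3q}\le e^{-2q}$. Since $\Psi(u)\le1$,
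\begin{equation}\label{eq:psi}
\|\Psi(u)\|_\Gamma\le e^{-q}.
\end{equation}

Take a stack $f$ with positive bound. Divide $f$ by that bound and rescale the intermediate vectors, so that every block has $\beta\le1$. Define
\[
z_0=\tilde z_0=x,\qquad z_l=B_l(z_{l-1}),\qquad\tilde z_l=TB_l(\tilde z_{l-1}).
\]
Each coordinate of $z_l$ is a network of depth $l$ with $K_\infty\le1$. Its smoothing is the corresponding coordinate of $\tilde z_l$, because $T$ commutes with affine maps. Each coordinate of $\tilde z_l$ is $1$-Lipschitz, because both the blocks and $T$ preserve this property.

\paragraph{One block.} Fix an output $B(z)=b'+\sum_ia_i\sigma(\langle v_i,z\rangle+b_i)$ of $B_l$. Splitting the sum according to sign shows that $\sum_i|a_i||\langle v_i,s\rangle|\le2\|s\|_\infty$ for every real vector $s$. By Lemma~\ref{lem:krivine}, for every Hilbert seminorm and every vector of functions $w$,
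\begin{equation}\label{eq:block}
\sum_i|a_i|\,\|\langle v_i,w\rangle\|\le4\max_j\|w_j\| .
\end{equation}
In particular, $\|B(w)-B(w')\|\le4\max_j\|w_j-w'_j\|$ in the $L^2$ norm of any measure.

Let $u=B(\tilde z_{l-1})$. Lemma~\ref{lem:smooth} provides $g_j\in\cV$ within $\eta$ of the $j$th coordinate of $\tilde z_{l-1}$, in each of $\|\cdot\|_\Gamma$, $\|\cdot\|_{X,0}$ and $\|\cdot\|_{X,1}$. (For $l=1$, take $g_j$ to be that coordinate.) So $h=B((g_j)_j)$ is within $4\eta$ of $u$ in these norms. It follows that $\Psi(h)$ is within $8\eta$ of $\Psi(u)$ in $\|\cdot\|_\Gamma$ and $\|\cdot\|_X$.

We also have $\sd(g_j)\le\frac12+\eta\le1$. Thus~\eqref{eq:block}, with the seminorm $\sd$, shows that $h-\E h\in\cH$. Adding a constant does not change $\Psi$, so Lemma~\ref{lem:typical} and~\eqref{eq:psi} give
\begin{equation}\label{eq:fresh}
\|\Psi(u)\|_X\le\|\Psi(u)\|_\Gamma+16\eta+1/N\le17\eta .
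\end{equation}

\paragraph{All blocks.} Let $\epsilon_l=\max_j\|(|z_{l,j}-\tilde z_{l,j}|-l\gamma)_+\|_X$, so that $\epsilon_0=0$. By truncation, write $z_{l-1}=\tilde z_{l-1}+w+w'$ with $|w_j|\le(l-1)\gamma$ everywhere and $\|w'_j\|_X\le\epsilon_{l-1}$. Since $B$ is $1$-Lipschitz for $\ell_\infty$,
\[
|B(z_{l-1})-Tu|\le|B(z_{l-1})-B(z_{l-1}-w')|+(l-1)\gamma+\gamma+\Psi(u).
\]
By~\eqref{eq:block} and~\eqref{eq:fresh}, $\epsilon_l\le4\epsilon_{l-1}+17\eta$. Hence $\epsilon_L\le6\cdot4^L\eta$.

For the $g\in\cV$ that Lemma~\ref{lem:smooth} assigns to $f$, we conclude that
\[
\|(|f-g|-L\gamma)_+\|_X\le7\cdot4^L\eta\le d^{-2}.
\]
By Lemma~\ref{lem:labels}, radius $L\gamma+1/d$ is certified on at most $0.52m$ points. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

In the monotone Karchmer--Wigderson game~\cite{KW} of a monotone Boolean function $h$, Alice holds $a\in h^{-1}(1)$ and Bob holds $b\in h^{-1}(0)$. They must find an $i$ with $a_i=1$ and $b_i=0$. We use the communication bound behind the monotone depth theorem of G\"o\"os and Pitassi~\cite{Goos}: for infinitely many $d$, there is a monotone $h$ on $d$ variables whose game has bounded-error public-coin complexity $\Omega(d/\log d)$.

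For this $h$, take positive points $x=(2\cdot\mathbf 1+a)/3$ and negative points $x'=b/3$. Every difference $x_i-x'_i$ lies in $[\frac13,1]$, and it equals $1$ exactly when $i$ solves the game. Thus $\|x-x'\|_\infty=1$.

Suppose that a stack of depth $L$ certifies radius $1/2$. Normalize it as in Appendix~\ref{app:plow}. Every output of every block then differs by at most $1$ between $x$ and $x'$. Call a block output or an input coordinate \emph{tight} if it differs by exactly $1$. The final output is tight, and a tight input coordinate solves the game.

Fix a block output $B(z)=b'+\sum_iu_i\sigma(\langle v_i,z\rangle+b'_i)$. Consider the vectors $\lambda=\sum_is_iu_iv_i$ with $s_i\in[0,1]$, all of which have $\|\lambda\|_1\le1$. Let $\mathcal J$ be the family of supports of those with $\|\lambda\|_1=1$. If $B$ is tight and its inputs differ by the vector $w$, then $|\langle\lambda,w\rangle|=1$ for some such $\lambda$. Since $\|w\|_\infty\le1$, the tight inputs of $B$ contain a member of $\mathcal J$.

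Take any distribution on $\mathcal J$. For each $J\in\mathcal J$ choose a $\lambda$ of norm one with support $J$, and put $w(J)=\operatorname{sign}\lambda$, which is zero outside $J$. Applying~\eqref{eq:block} in $L^2$ of this distribution gives
\[
1\le\E_J\sum_i|u_i||\langle v_i,w(J)\rangle|\le4\max_j\Pr(j\in J)^{1/2}.
\]
By the minimax theorem, there is a distribution $\mu_B$ on the inputs of $B$, depending only on $B$, with $\mu_B(J)\ge1/16$ for all $J\in\mathcal J$.

The players start at the final output. At $B$, they use public coins to sample inputs from $\mu_B$ until they find a tight one, and then move to it. They need at most $16L$ samples in expectation, and they give up after $160L$. Testing whether $z_j(x)=z_j(x')\pm1$ takes two equality tests on values from a known finite set. Public-coin hashing performs each with $O(\log 2L)$ bits and error at most $10^{-4}/L$. The protocol fails with probability below $1/3$ and uses $O(L\log2L)$ bits. Hence $L\log 2L=\Omega(d/\log d)$, which gives the theorem. \qed

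\subsection{Proof of Theorem~\ref{thm:wup}}\label{app:wup}

The dataset is $c$-separated in $\ell_\infty$. On the circle $\mathbb R/2\mathbb Z$, let $w(s)$ be proportional to $\cos(\pi s/c)$ for $|s|\le c/2$, zero elsewhere, and of unit $L^2$ norm. Its squared Fourier coefficients form a symmetric distribution on $\pi\mathbb Z$ with variance $\|w'\|_2^2=\pi^2/c^2$. The characteristic function of this distribution is $\langle w,w(\cdot-s)\rangle$, which vanishes for $c\le|s|\le1$. Let $\nu$ be the product of $d$ copies, and put
\[
\Phi(x)=\Big(\sqrt{\nu(\omega)}\cos\langle\omega,x\rangle,\ \sqrt{\nu(\omega)}\sin\langle\omega,x\rangle\Big)_{\omega\in\pi\mathbb Z^d}.
\]
These are unit vectors, and points with opposite labels have orthogonal images.

Form $\hat\Phi$ by two changes. First, set to zero the coordinates with $\|\omega\|_1>10^3\pi d/c$, whose total $\nu$-mass is at most $10^{-3}$. Second, replace $\cos$ and $\sin$ on $[-10^3\pi d/c,10^3\pi d/c]$ by $1$-Lipschitz interpolants with $O(d/c)$ linear pieces and error at most $10^{-2}$. Then $\|\hat\Phi(x)-\Phi(x)\|_2\le0.1$ on the cube.

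By the first paragraph of Appendix~\ref{app:pup}, each interpolant is a stack with bound at most $1$ and depth $O(\log(2d/c))$. Under any activation pattern, the linear map attached to $\hat\Phi$ therefore sends $u$ to a vector whose squared Euclidean norm is at most
\[
2\,\E_\nu\langle\omega,u\rangle^2=2\pi^2\|u\|_2^2/c^2 .
\]

Let $(e_i)$ be an orthonormal basis for the span of $\Phi$ over the positive points. With independent uniform signs $\theta_i$, put $B(v)=\E_\theta|\sum_i\theta_i\langle e_i,v\rangle|$. This is a seminorm bounded by $\|v\|_2$, and it takes one more hidden layer. Under any activation pattern, that layer sends $v$ to a number of size at most $B(v)$. Hence $f=B\circ\hat\Phi-0.35$ has
\[
K_p\le\frac{\sqrt2\,\pi}c\max_{\|u\|_p\le1}\|u\|_2=\frac{\sqrt2\,\pi}c\,d^{\alpha-1/p}.
\]
At negative points $B(\Phi(x))=0$. At positive points $B(\Phi(x))\ge1/\sqrt2$, by the Khintchine inequality $\E|\sum_i\theta_ia_i|\ge\|a\|_2/\sqrt2$. So $yf(x)\ge1/4$ at every point. The theorem follows because $4\sqrt2\,\pi<18$. \qed

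\subsection{Proof of Theorem~\ref{thm:wlow}}\label{app:wlow}

Work on the event that the conclusions of Lemmas~\ref{lem:smooth} and~\ref{lem:labels} hold. Divide the network by the given weight-only bound, so that $K_p\le1$ by Proposition~\ref{prop:best}. Let $F_0(x)=x$ and $F_l=\sigma(W_lF_{l-1}+b_l)$.

By~\eqref{eq:rho}, layer $l$ is nonexpansive from $\rho_{l-1}$ to $\rho_l$. For fixed $x'\in\Gamma$, convexity of $\rho_l$ then gives the pointwise inequality
\[
\rho_l\big(\tilde F_l(\cdot)-F_l(x')\big)\le T\Big[\rho_{l-1}\big(\tilde F_{l-1}(\cdot)-F_{l-1}(x')\big)\Big].
\]
Iterating and evaluating at $x'$, we get
\begin{equation}\label{eq:move}
|\tilde f(x')-f(x')|\le\E\|\xi-x'\|_p,
\end{equation}
where $\xi$ is the state at time $Lt$ of the chain started from $x'$.

For $p\le2$, use resampling. The expected number of redrawn coordinates is at most $dLt$, so the right side of~\eqref{eq:move} is at most $(dLt)^{1/p}=O((L^2\log^3d)^{1/p})$.

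For $p>2$, use the walk. Each coordinate is a $1$-Lipschitz folding of a walk on $\mathbb Z$, scaled by $1/d$. The displacement $Y_i$ of that walk satisfies
\[
\E e^{\theta Y_i}=\exp\big(\tfrac12d^2Lt(\cosh\theta-1)\big)\le\exp\big(\tfrac12d^2Lt\,\theta^2\big)\qquad(|\theta|\le1).
\]
Hence $\E\max_i|Y_i|\le\log(2d)/\theta+d^2Lt\,\theta/2$ for $0<\theta\le1$. Choose $\theta^2=\log(2d)/(d^2Lt)$, which is at most $1$ by~\eqref{eq:sizes}. The right side of~\eqref{eq:move} is then at most
\[
\tfrac32\,d^{1/p}\sqrt{Lt\log2d}=O\big(d^{1/p}L\log^2d/\sqrt d\big).
\]

In both cases $|\tilde f-f|\le\delta$ on $\Gamma$, with $\delta=O\big(d^{1/p}(L^2\log^4d/d)^\alpha\big)$. Lemma~\ref{lem:smooth} supplies a $g\in\cV$ with $\|(|f-g|-\delta)_+\|_X\le\eta\le d^{-2}$. By Lemma~\ref{lem:labels}, radius $\delta+1/d$ is certified on at most $0.52m$ points. \qed

\end{document}
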